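# On the Sensitivity of Explanations to Dataset Shifts: A Sharp √n Law for Non-Convex Risk Minimizers on Smooth Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation is useful only if it survives retraining. The existing guarantee for gradient explanations under dataset shift assumes a unique, locally quadratic optimum. We remove these assumptions without altering the training objective.

Suppose that $n$ examples are drawn from smooth class-conditional densities, and that the first model minimizes a regularized empirical risk over a compact class with bounded input derivatives. With probability $1-\alpha$, every input shift of root-mean-square size $\delta$, followed by any fine-tuning that does not increase the new objective, moves the explanations of the training points by $O(\sqrt n\,\delta/\alpha)$. The implied constant depends on a Rademacher-type complexity and on the derivative bounds.

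For softplus networks with weight decay and logistic loss, this constant is independent of the width. With an architecture-dependent constant, the bound also holds at test points. For each such network and distribution with a non-constant population optimum, we determine the order of the sensitivity. It is $\sqrt n$ if two population optima have different explanations, and $o(\sqrt n)$ otherwise. With two or more hidden layers, the factor $\sqrt n/\alpha$ is attained on Gaussian mixtures for every width, curvature and weight decay.

## 1 Introduction

People affected by an automated decision are increasingly entitled to know why it was made. They act on that explanation over months, while the model is retrained on newer data. A loan applicant who was told that income was decisive needs to know whether this will still be true after the next update.

Meyer, Ley, Srinivas and Lakkaraju [1] asked how far gradient explanations move when a model is fine-tuned on shifted data. They identified weight decay, curvature and the size of the shift as the relevant factors. Their analysis assumes that training returns a unique minimum, and that one quadratic, with curvature supplied by weight decay, describes the objective between the old and new parameters. A neural network can instead have flat directions and distant optima that nearly tie. A small shift may then exchange one explanation for another.

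We show that sampling alone limits this behavior. The gradient explanation of a training point is the rate at which the objective changes when that point moves. Two models with different explanations therefore respond differently to the randomness of the data, and they are unlikely to tie. Our contributions are as follows:

1. We show that the sensitivity of explanations to dataset shift is equivalent, up to constants, to the spread of explanations among near-optimal models (§3.1).
2. For smooth data and any compact class of smooth models, we bound this spread at all scales. This gives a linear bound for exact minimizers, valid for all input shifts at once and with no additive constant (§3.2).
3. For softplus networks with weight decay, we obtain a width-free bound at training points and an architecture-dependent bound at every test point (§3.3).
4. We determine the order of the sensitivity for every such network with a non-constant population optimum (§4.1). We also show that the worst case occurs whenever there are at least two hidden layers (§4.2).

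## 2 Related Work

**Explanation Stability and Robustness.** Low curvature makes the explanations of a fixed model robust to input perturbations [2]. Ye and Farnia [3] bound the change of saliency maps when one example is replaced during SGD. A separate literature shows that nearly equally good models, known as the Rashomon set [4], can have conflicting explanations [5, 6]. Lemma 1 shows that this effect and instability under dataset shift are the same phenomenon.

**Algorithmic Stability.** Classical bounds use strong convexity [7] or limit the training time [8]. Results on non-convex minimizers typically assume a non-degenerate population landscape [9] or a Łojasiewicz inequality [10]. The closest result without such assumptions is due to Caponnetto and Rakhlin [11]. For Donsker classes, they show that the $o(n^{-1/2})$-almost-minimizers have vanishing diameter in probability. They need no density, and the scale $n^{-1/2}$ is theirs. For smooth data we prove a finite-sample quadratic growth inequality. It holds down to scale zero, controls gradients, and yields the sharp modulus of continuity.

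**Techniques.** A random linear term is known to stabilize non-convex minimization [12]. For linear objectives on 0/1 polytopes, Friedlander [13] bounds the resulting stability radius using Gaussian width. Our objective is not perturbed, and the randomness enters it nonlinearly through the sample. We borrow four ideas:

- the link between growth conditions and stability [14];
- the sliding paraboloids behind the Alexandrov–Bakelman–Pucci estimate [15];
- Watanabe's use of resolution of singularities to normalize differences of models [16];
- the observation that weight decay makes the origin a local minimum of a deep network [17].

## 3 Theoretical Analysis

We study the following question:

> A model minimizes a non-convex objective on a sample. What is the smallest $S$ such that no shift of size $\delta$ moves its explanations by more than $S\delta$?

Let $\mathcal D_1=\{(x_i,y_i)\}_{i\le n}$ with $x_i\in\mathbb R^d$ and $y_i=\pm1$. Models are indexed by a compact metric space $\Theta$, fixed in advance. The loss $\ell_\theta(x,y)$ and its $x$-derivatives up to order three are continuous in $(\theta,x)$. We assume $|\nabla\ell_\theta|\le B$ and $\|\nabla^2\ell_\theta\|_{\rm op}\le B$. Throughout, $\nabla$ and $\Delta$ act on $x$. For a continuous regularizer $r$, put

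$$L_j(\theta)=\frac1n\sum_{(x,y)\in\mathcal D_j}\ell_\theta(x,y)+r(\theta),\qquad \hat\theta\in\arg\min L_1 .$$

The explanation is $e_\theta=\nabla\ell_\theta$. For the logistic loss of a network $f_\theta$, it is minus the gradient of the log-probability of class $y$. The usual saliency is then

$$\nabla f_\theta(x)=e_\theta(x,-1)-e_\theta(x,1).\tag{1}$$

We write $\|\cdot\|_{\mathcal D}$ for the root-mean-square norm over $\mathcal D_1$. We write $\|\cdot\|_P$ for the $L^2$ norm under the data distribution $P$.

Our strategy has three steps:

1. In §3.1, we reduce the explanation shift to a property of $L_1$ alone.
2. In §3.2, we prove that this property holds for most samples.
3. In §3.3, we pass from training points to test points.

### 3.1 Relating the Explanation Shift to the Rashomon Set

**Definition 1.** Let $\mathcal D_2$ have the same labels as $\mathcal D_1$. Their *distance* $\delta(\mathcal D_1,\mathcal D_2)$ is the minimum of $(\frac1n\sum_i|x_i-x_i'|^2)^{1/2}$ over label-preserving matchings.

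The quantity $\sqrt n\,\delta$ is at most the Hungarian distance $\min\sum_i|x_i-x'_i|$ of [1, Definition 1], taken over the same matchings.

**Definition 2.** The *sensitivity* $S_{\mathcal D}$ is the least constant such that $\|e_{\theta_2}-e_{\hat\theta}\|_{\mathcal D}\le S_{\mathcal D}\,\delta(\mathcal D_1,\mathcal D_2)$ for every $\mathcal D_2$ and every minimizer $\theta_2$ of $L_2$. The *Rashomon constant* is

$$Q_{\mathcal D}=\sup_{\theta\in\Theta}\frac{\|e_\theta-e_{\hat\theta}\|_{\mathcal D}^2}{L_1(\theta)-L_1(\hat\theta)},\qquad\text{with }0/0=0.$$

Both may be infinite. We define $S_P$ and $Q_P$ in the same way, using $\|\cdot\|_P$.

**Lemma 1.** *For every dataset, $Q_{\mathcal D}/4-B\le S_{\mathcal D}\le2Q_{\mathcal D}+B$. Moreover, if $Q_{\mathcal D}<\infty$, $L_1(\theta_1)\le L_1(\hat\theta)+\varepsilon$ and $L_2(\theta_2)\le L_2(\theta_1)$, then*

$$\|e_{\theta_2}-e_{\theta_1}\|_{\mathcal D}\le(2Q_{\mathcal D}+B)\,\delta(\mathcal D_1,\mathcal D_2)+4\sqrt{Q_{\mathcal D}\,\varepsilon}.$$

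*Proof Idea.* Moving the inputs by $v$ adds $\langle e_\theta,v\rangle_{\mathcal D}$ to the objective, to first order. Thus shifts act as linear tilts in the space of explanations. Complete proofs of all results are in Appendix A.

The condition $L_2(\theta_2)\le L_2(\theta_1)$ covers exact retraining. It also covers every descent method started at $\theta_1$ and stopped at any time.

### 3.2 Bounding the Rashomon Set

**Definition 3.** A distribution $P$ is *regular* if the following hold:

- both labels have positive probability;
- the class-conditional densities $p_y$ are positive and $C^2$, with $\nabla^2\log p_y\succeq-\kappa I$ for some $\kappa\ge0$;
- $x$ and the score $s=\nabla\log p_y(x)$ have finite moments of all orders.

For example, adding $\mathcal N(0,\tau^2I)$ noise to any bounded inputs gives $\kappa=\tau^{-2}$.

The Stein operator $\mathcal A\ell=\Delta\ell+s\cdot\nabla\ell$ has mean zero under $P$, by integration by parts. Let $M(x,y)$ bound $|\nabla\ell_\theta|$, $\|\nabla^2\ell_\theta\|_{\rm op}$ and $|\nabla\Delta\ell_\theta|$ on the unit ball around $x$, for all $\theta$. Define $\Gamma=w+V$, where

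$$w=\frac1{\sqrt n}\,\mathbb E\sup_\theta\sum_{i=1}^n\mathcal A\ell_\theta(x_i,y_i)\ge0,\qquad V^2=\mathbb E\big[M^2(1+\kappa+|s|)\big].$$

**Theorem 1.** *Let $\mathcal D_1$ be drawn i.i.d. from a regular $P$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$,*

$$Q_{\mathcal D}\le\frac{3(\Gamma\sqrt n+2B)}{\alpha}.$$

*On this event, for every $\mathcal D_2$ and every $\theta_2\in\Theta$ with $L_2(\theta_2)\le L_2(\hat\theta)$,*

$$\|e_{\theta_2}-e_{\hat\theta}\|_{\mathcal D}\le\frac{6\Gamma\sqrt n+13B}{\alpha}\;\delta(\mathcal D_1,\mathcal D_2).$$

*Proof Idea.* Given a dataset, minimize jointly over the model and the inputs, with a quadratic charge for moving the inputs. Every dataset produced in this way has a small Rashomon constant. This operation distorts probability by a factor whose logarithm is, to first order, the Stein sum in $w$. So it produces most datasets.

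Nothing is assumed about convexity, uniqueness or derivatives in $\theta$. The shift may be chosen by an adversary who has seen both the data and the model.

### 3.3 Bounding the Explanation Shift of Neural Networks

From now on, $f_\theta$ is a fully connected network with $k\ge2$ weight matrices, biases, a linear output, and softplus activation $\sigma(u)=\beta^{-1}\log(1+e^{\beta u})$. We take

$$\ell_\theta=\log(1+e^{-yf_\theta(x)}),\qquad r(\theta)=\gamma|\theta|^2,\qquad\Theta=\{\theta:\gamma|\theta|^2\le1\},$$

with $\gamma>0$. The zero network has objective $\log2$, so every unconstrained minimizer lies in $\Theta$. If $B\delta\le1/4$, so does every $\theta_2$ with $L_2(\theta_2)\le L_2(\hat\theta)$.

Put $m=\lfloor d/2\rfloor+1$. Unless stated otherwise, the constants $c,C,N>0$ may depend on the network, $\gamma$ and $P$, but never on $n$ or $\alpha$.

**Theorem 2.** *Let $P$ be regular.*

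*(a) We have $\Gamma+B\le C_0(1+\beta)^{m+1}(1+\gamma^{-1/2})^{k(m+2)}$, where $C_0$ depends only on $d$, $k$ and $P$.*

*(b) With probability at least $1-\alpha-C/n$, for every $\mathcal D_2$, every $\theta_2\in\Theta$ with $L_2(\theta_2)\le L_2(\hat\theta)$, and every $x\in\mathbb R^d$,*

$$|\nabla f_{\theta_2}(x)-\nabla f_{\hat\theta}(x)|\le\frac{C(1+|x|)^N}{\alpha}\,\sqrt n\;\delta(\mathcal D_1,\mathcal D_2).$$

*(c) Let $\mathcal D_2$ be obtained by adding independent $\mathcal N(0,\tau^2I)$ noise to the inputs, with $\tau\le1$. With probability at least $1-\alpha-C/n$, every such $\theta_2$ satisfies*

$$\|e_{\theta_2}-e_{\hat\theta}\|_P\le C\alpha^{-2}(\tau+\sqrt n\,\tau^2).$$

*Proof Idea.* Weight decay and curvature bound all input derivatives, whatever the width. For (b), resolution of singularities shows that the size of $e_\theta-e_{\theta'}$ on the sample controls its size everywhere, uniformly in $\theta$ and $\theta'$.

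Part (a) confirms that the two design choices identified in [1] suffice to control explanation shift. Part (b) is a guarantee for each individual. By integration it extends, with a larger $N$, to SmoothGrad, integrated gradients and interventional SHAP with background $P$. Part (c) treats the synthetic shift used in the experiments of [1].

## 4 Sensitivity Analysis

We now ask when the factor $\sqrt n$ is really present.

### 4.1 The Exact Order of the Sensitivity

Let $L_P=\mathbb E\,\ell_\theta+\gamma|\theta|^2$ be the population objective. Suppose that it has a minimizer $\theta_0$ with $f_{\theta_0}$ non-constant. Put $\rho(\theta)=\|e_\theta-e_{\theta_0}\|_P$ and

$$\Psi_n=\sup_{\theta\in\Theta:\ \rho(\theta)>0}\ \frac{\rho(\theta)^2}{L_P(\theta)-L_P(\theta_0)+\rho(\theta)/\sqrt n}.$$

This deterministic number is the population Rashomon constant, smoothed at the scale of the sampling error.

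**Theorem 3.** *Let $P$ be regular and let $\theta_0$ be as above. With probability at least $1-\alpha-C/n$,*

$$c\,\alpha\,(1+\Psi_n)\ \le\ 1+S_P\ \le\ C\alpha^{-2}(1+\Psi_n).$$

*In particular, the following hold in probability:*

1. *$S_P$ has order $\sqrt n$ if two minimizers of $L_P$ have different explanations, and is $o(\sqrt n)$ otherwise.*
2. *$S_P$ is bounded if and only if $L_P-L_P(\theta_0)\ge c'\rho^2$ on $\Theta$ for some $c'>0$.*

*Proof Idea.* Beyond distance $\Psi_n/\sqrt n$ from $e_{\theta_0}$, the population objective dominates the sampling error. Within that distance it need not, and there we apply Theorem 1 to the localized class.

### 4.2 The Worst Case Occurs in Deep Networks

Let $P_\lambda$ be the Gaussian mixture with $y$ uniform and $x=\lambda(yu+\xi)$, where $|u|=1$ and $\xi\sim\mathcal N(0,I)$.

**Theorem 4.** *Fix any $k\ge3$, any widths, and any $\beta,\gamma>0$. There are $\lambda_*,c,C,n_0>0$ with the following properties.*

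*(a) Under $P_{\lambda_*}$, both the zero network and a non-constant network minimize the population objective. Hence $S_P$ has order $\sqrt n$ in probability.*

*(b) For all $n\ge n_0$ and all integers $J\ge1$, there is $\lambda\in[\lambda_*/2,2\lambda_*]$ such that the following has probability at least $1/(2J)$ under $P_\lambda$. Multiplying all inputs by a common factor gives a dataset with $\delta(\mathcal D_1,\mathcal D_2)\le C/(J\sqrt n)$, and minimizers of the two objectives satisfy*

$$\max_{|x|\le1}|\nabla f_{\theta_2}(x)-\nabla f_{\hat\theta}(x)|\ge c.$$

*Proof Idea.* Near the origin, the benefit of a network has degree $k$ in its weights, while its cost has degree two. So as the signal grows, the optimum leaves the origin by a jump.

The constants in Theorem 2(b) are uniform over these $\lambda$. Both $\sqrt n$ and $1/\alpha$ are therefore optimal there. In particular, for deep networks, no choice of curvature and weight decay gives a bound that vanishes with $\delta$ uniformly in $n$ on all regular data.

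## 5 Conclusions

On smooth data, the explanations of a regularized risk minimizer are Lipschitz in the dataset with high probability, even when the objective is far from convex. Weight decay and low curvature control the constant. For softplus networks, its growth with $n$ is decided by ties and near-ties in the population objective.

Several limitations remain. The first model must be a global minimizer over $\Theta$, or nearly so, as quantified in Lemma 1. We make no claim about arbitrary SGD trajectories, which can be highly sensitive [18]. The constants in Theorems 2(b), 2(c) and 3 are not explicit, and we have not optimized the exponents in Theorem 2(a). Finally, ReLU activations, trees, discrete features and shifts of the labels lie outside our theorems.

## A Proofs

### A.1 Relating the explanation shift to the Rashomon set

**Proof of Lemma 1.** We drop the subscript $\mathcal D$. If the inputs move by $v$, Taylor's theorem gives

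$$|L_2(\theta)-L_1(\theta)-\langle e_\theta,v\rangle|\le B\|v\|^2/2\qquad\text{for all }\theta.\tag{2}$$

Use an optimal matching, so that $\|v\|=\delta$, and put $D=\|e_{\theta_2}-e_{\theta_1}\|$. By (2) and the hypotheses,

$$L_1(\theta_2)-L_1(\hat\theta)\le\varepsilon+\delta D+B\delta^2.$$

The triangle inequality through $e_{\hat\theta}$ now gives

$$D\le2\sqrt{Q\varepsilon}+\sqrt{Q\delta D}+\delta\sqrt{QB}.$$

Apply $\sqrt{Q\delta D}\le(D+Q\delta)/2$ and $2\sqrt{QB}\le Q+B$. This proves the stated bound. Taking $\theta_1=\hat\theta$ and $\varepsilon=0$ gives $S\le2Q+B$.

Conversely, fix $\theta$ with $a=\|e_{\hat\theta}-e_\theta\|>0$, and let $g=L_1(\theta)-L_1(\hat\theta)$. For any $h>0$, move the inputs by $hv$, where $v=(e_{\hat\theta}-e_\theta)/a$. A minimizer $\theta_2$ satisfies $L_2(\theta_2)\le L_2(\theta)$ and $L_1(\theta_2)\ge L_1(\hat\theta)$. So (2) yields $\langle e_{\theta_2}-e_\theta,v\rangle\le g/h+Bh$. Therefore

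$$Sh\ge\langle e_{\hat\theta}-e_{\theta_2},v\rangle\ge a-g/h-Bh.$$

If $S<\infty$, optimizing over $h$ gives $a^2\le4(S+B)g$. ∎

### A.2 Bounding the Rashomon set

**Proof of Theorem 1.** Put $t=\alpha/(\Gamma\sqrt n+2B)$, so that $tB\le1/2$. Condition on the labels. For $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$, write

$$F_\theta(X)=\sum_i\ell_\theta(x_i,y_i)+nr(\theta),\qquad p(X)=\prod_ip_{y_i}(x_i).$$

Call $X$ *good with witness* $\theta$ if

$$F_{\theta'}(X)-F_\theta(X)\ge\tfrac t3\,|\nabla F_{\theta'}(X)-\nabla F_\theta(X)|^2\qquad\text{for all }\theta'\in\Theta.\tag{3}$$

A witness minimizes the objective, and every other minimizer has the same gradient at $X$. After division by $n$, (3) thus says that $Q_{\mathcal D}\le3/t$. We must show that the sample is good with probability at least $1-\alpha$. First assume that $\Theta$ is finite.

*Step 1: producing good datasets.* The map $T_\theta(X)=X+t\nabla F_\theta(X)$ is a diffeomorphism of $\mathbb R^{nd}$, since $tB\le1/2$. The point $T_\theta^{-1}(U)$ is the unique minimizer of the strongly convex function

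$$X\mapsto F_\theta(X)+|X-U|^2/(2t).$$

Let $\theta(U)$ be the model with the smallest minimum value, with ties broken in a fixed order. The sets $\mathcal U_\theta=\{U:\theta(U)=\theta\}$ form a Borel partition of $\mathbb R^{nd}$.

Take $U\in\mathcal U_\theta$ and $X=T_\theta^{-1}(U)$. Write $g=\nabla F_\theta(X)$ and $g'=\nabla F_{\theta'}(X)$, so that $U=X+tg$. For every $\theta'$ and $v$, joint minimality gives

$$F_{\theta'}(X+v)+\frac{|v-tg|^2}{2t}\ge F_\theta(X)+\frac t2|g|^2.$$

Since $F_{\theta'}(X+v)\le F_{\theta'}(X)+g'\cdot v+B|v|^2/2$, we obtain

$$F_{\theta'}(X)-F_\theta(X)\ge\sup_v\Big[(g-g')\cdot v-\tfrac12(B+t^{-1})|v|^2\Big]\ge\tfrac t3|g-g'|^2.$$

So $X$ is good with witness $\theta$.

*Step 2: the sets $T_\theta^{-1}(\mathcal U_\theta)$ are disjoint.* Suppose that $X$ lies in the sets for both $\theta$ and $\theta'$. Both are witnesses, so (3) forces $g=g'$. Then $T_\theta(X)=T_{\theta'}(X)$ lies in $\mathcal U_\theta\cap\mathcal U_{\theta'}$, and hence $\theta=\theta'$.

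*Step 3: measuring these sets.* Changing variables in each set gives

$$\Pr(\text{good}\mid\text{labels})\ge\int p(U)\,e^{-\psi_{\theta(U)}(U)}\,dU,$$

where, with $X=T_\theta^{-1}(U)$,

$$\psi_\theta(U)=\log p(U)-\log p(X)+\log\det\big(I+t\nabla^2F_\theta(X)\big).$$

This expression is a sum over examples. Write $u_i=x_i+tg_i$ with $g_i=\nabla\ell_\theta(x_i,y_i)$. Let $s_i$ and $M_i$ be the values of $s$ and $M$ at $(u_i,y_i)$. As $|u_i-x_i|\le1/2$, we have $|g_i|\le M_i$.

Regularity and the inequality $\log\det(I+A)\le\operatorname{tr}A$ bound the $i$-th term by

$$t\,s_i\cdot g_i+\kappa t^2M_i^2/2+t\,\Delta\ell_\theta(x_i,y_i).$$

Replacing $x_i$ by $u_i$ changes each of $\nabla\ell_\theta$ and $\Delta\ell_\theta$ by at most $tM_i^2$. Thus

$$\psi_\theta(U)\le t\sum_i\mathcal A\ell_\theta(u_i,y_i)+t^2\sum_iM_i^2(1+\kappa+|s_i|).$$

Take the supremum over $\theta$, use $e^{-\psi}\ge1-\psi$, and average over the labels. The result is

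$$\Pr(\text{not good})\le t\sqrt n\,w+t^2nV^2\le t\sqrt n\,(w+V)\le\alpha,$$

where we used $t\sqrt n\,V\le1$.

*Step 4: general $\Theta$.* Choose increasing finite sets $\Theta_j$ with dense union, and keep the same $t$. Restriction to $\Theta_j$ does not increase $w$ or $V$. So the sample is good for $\Theta_j$ with probability at least $1-\alpha$. With at least that probability, it is good for infinitely many $j$. A limit point of the witnesses then satisfies (3) on all of $\Theta$, by continuity.

The second claim of the theorem follows from Lemma 1. ∎

### A.3 Bounding the explanation shift of neural networks

We need two lemmas. The first is a standard bound for smooth classes.

**Lemma 2.** *Let $\mathcal G$ be a class of functions, $C^m$ in $x$, with $|\partial_x^\nu g(x,y)|\le A(1+|x|)^N$ for all $|\nu|\le m$. Let $(x_i,y_i,a_i)$ be i.i.d., where $x_i$ and $a_i\in\mathbb R$ have finite moments of all orders. Then*

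$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\big(a_ig(x_i,y_i)-\mathbb E[a_ig(x_i,y_i)]\big)\Big|\le CA\sqrt n,$$

*where $C$ depends only on $d$, $N$ and those moments.*

*Proof.* Treat each label $y$ separately, and let $\omega(x)=(1+|x|^2)^{(N+m)/2}$. Since $2m>d$, the function $g/\omega$ has norm at most $CA$ in the Sobolev space $H^m(\mathbb R^d)$. For the same reason, evaluation at $x$ is represented in that space by a vector $K_x$ of constant norm.

The sum is the inner product of $g/\omega$ with the centered sum of the independent vectors $a_i\omega(x_i)\mathbf 1\{y_i=y\}K_{x_i}$. That centered sum has expected squared norm at most $Cn$. ∎

**Lemma 3.** *There are $C,N$ such that, for all $\theta,\theta'\in\Theta$, all $(x,y)$ and all $|\nu|\le m+1$,*

$$|\partial_x^\nu(e_\theta-e_{\theta'})(x,y)|\le C(1+|x|)^N\|e_\theta-e_{\theta'}\|_P.$$

*Moreover, with probability at least $1-C/n$, the norms $\|\cdot\|_{\mathcal D}$ and $\|\cdot\|_P$ agree within a factor $C$ on all these differences simultaneously.*

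*Proof.* We use Hironaka's theorem [19] in its real-analytic form (see [16, Chapter 2]). Let $g$ be real-analytic near a point and not identically zero. Then some neighborhood of that point is the image of an analytic manifold under a proper analytic map $\pi$ with the following property. Around each point of the manifold, in suitable coordinates centered there, $g\circ\pi$ is a monomial times a non-vanishing analytic function.

Write $\zeta=(\theta,\theta')$ and $H(\zeta;x,y)=(e_\theta-e_{\theta'})(x,y)$. This function is real-analytic in $(\zeta,x)$. For bounded $\zeta$, each of its mixed derivatives is bounded by a polynomial in $|x|$.

Fix $\zeta_0\in\Theta^2$. Consider the germs at $\zeta_0$ of the components of $H(\cdot;x,y)$, over all $(x,y)$. The ring of convergent power series is Noetherian. So finitely many of these germs, say $h_1,\dots,h_q$, generate the same ideal as all of them. Put $g=\sum_jh_j^2$. For each fixed $(x,y)$, we then have $H=O(\sqrt g)$ near $\zeta_0$. If $g\equiv0$, then $H\equiv0$ and there is nothing to prove.

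We make this bound uniform in $x$. Around a point of $\pi^{-1}(\zeta_0)$, choose a closed coordinate cube on which $\sqrt{g\circ\pi}$ is comparable to a monomial $|u^a|$. The exponents of $g\circ\pi$ are even because $g\ge0$.

For fixed $(x,y)$, we have $H(\pi(u);x,y)=O(|u^a|)$ near $u=0$. Hence $\partial_{u_i}^lH(\pi(u);x,y)$ vanishes on $\{u_i=0\}$ near $0$ whenever $l<a_i$. By analyticity, it vanishes on the whole section $\{u_i=0\}$ of the cube. This holds for every $x$, so it holds for $\partial_x^\nu H$ as well. Taylor's formula, applied in one $u_i$ at a time, gives

$$|\partial_x^\nu H(\pi(u);x,y)|\le|u^a|\,\sup_{\rm cube}|\partial_u^a\partial_x^\nu(H\circ\pi)|\le C(1+|x|)^N\sqrt{g(\pi(u))}.$$

Since $\pi$ is proper and surjective, the images of finitely many such cubes cover a neighborhood of $\zeta_0$. Finitely many such neighborhoods cover $\Theta^2$. We therefore obtain a fixed finite set of points $(\bar x_j,\bar y_j)$ such that

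$$|\partial_x^\nu H(\zeta;x,y)|\le C(1+|x|)^N\mu(\zeta),\qquad\mu(\zeta):=\max_j|H(\zeta;\bar x_j,\bar y_j)|.\tag{4}$$

It remains to compare $\mu$ with the two norms. By (4) with $|\nu|=1$, we have $|H|\ge\mu/2$ on a ball of fixed radius around the maximizing point $\bar x_j$, with label $\bar y_j$. Each of these finitely many labelled balls has positive probability, so $\mu\le C\|H\|_P$. Conversely, (4) and the moment assumption give $\|H\|_P\le C\mu$.

By Chebyshev's inequality, the following hold with probability at least $1-C/n$:

- each labelled ball contains at least half its expected number of examples;
- the sample mean of $(1+|x|)^{2N}$ is at most twice its expectation.

On this event, the same two comparisons hold for $\|H\|_{\mathcal D}$. ∎

**Proof of Theorem 2.** (a) Put $b=1+\beta$ and $A=1+\gamma^{-1/2}$. Every weight matrix has operator norm at most $A$, and $|\sigma^{(i)}|\le C_ib^{i-1}$ for $i\ge1$. Entrywise products satisfy $|v\odot v'|\le|v||v'|$ in every dimension.

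By the chain rule and induction on $l$, the input derivatives of order $j\ge1$ of the $l$-th pre-activation vector have norm at most $C_{j,l}\,b^{j-1}A^{jl}$. The derivatives of the logistic loss are bounded. So the input derivatives of $\ell_\theta$ of order $j\ge 1$ are at most $C_{j,k}\,b^{j-1}A^{jk}$. This bounds $B$ and $V$.

To bound $w$, apply Lemma 2 to $\Delta\ell_\theta$ with $a_i=1$. Apply it also to each component of $\nabla\ell_\theta$, with $a_i$ the corresponding component of the score. Only derivatives of order at most $m+2$ are used.

(b) Combine Theorem 1, part (a), Lemma 3 and (1).

(c) Let $h=\ell_{\hat\theta}-\ell_{\theta_2}$ and $D=\|\nabla h\|_P$, and write the new inputs as $x_i+\tau\xi_i$. Since $L_2(\theta_2)\le L_2(\hat\theta)$,

$$L_1(\theta_2)-L_1(\hat\theta)\le\frac1n\sum_i\big[h(x_i+\tau\xi_i,y_i)-h(x_i,y_i)\big].$$

By Lemma 3, the right side is at most

$$\frac\tau n\sum_i\xi_i\cdot\nabla h(x_i,y_i)+\frac{C\tau^2D}{n}\sum_i|\xi_i|^2(1+|x_i|+|\xi_i|)^N.$$

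Apply Lemma 2 to the components of $(e_\theta-e_{\theta'})/\|e_\theta-e_{\theta'}\|_P$, over all pairs with distinct explanations. With Markov's inequality, this bounds the last display by $CD(\tau/\sqrt n+\tau^2)/\alpha$, with probability at least $1-\alpha/2$.

Theorem 1, part (a) and Lemma 3 give $Q_P\le C\sqrt n/\alpha$ with probability at least $1-\alpha/2-C/n$. The claim follows from $D^2\le Q_P\,(L_1(\theta_2)-L_1(\hat\theta))$. ∎

### A.4 The exact order of the sensitivity

**Proof of Theorem 3.** On the event of Lemma 3, Lemma 1 shows that $1+S_P$ and $1+Q_P$ agree within a constant factor. So it suffices to estimate $Q_P$.

*Step 1: the sampling error.* Put $\tilde\ell_\theta=\ell_\theta-\ell_{\theta_0}$. By Lemma 3, its derivatives of orders $1$ to $m+2$ are at most $C\rho(\theta)(1+|x|)^N$. By (1), the same bound holds for $\nabla f_\theta-\nabla f_{\theta_0}$.

Choose $x_*$ with $\nabla f_{\theta_0}(x_*)\ne0$. We have $e_\theta(x_*,-1)=\nabla f_\theta(x_*)/(1+e^{-f_\theta(x_*)})$, and $f_\theta(x_*)$ is bounded on $\Theta$. The two bounds above therefore give $|f_\theta(x_*)-f_{\theta_0}(x_*)|\le C\rho(\theta)$. Integrating from $x_*$ gives $|\tilde\ell_\theta|\le C\rho(\theta)(1+|x|)^{N+1}$.

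Now apply Lemma 2 to the class $\{\tilde\ell_\theta/\rho(\theta):\rho(\theta)>0\}$. With probability at least $1-\alpha/2$, and with $z=C/\alpha\ge1$,

$$\big|(L_1-L_P)(\theta)-(L_1-L_P)(\theta_0)\big|\le z\rho(\theta)/\sqrt n\qquad\text{for all }\theta\in\Theta.\tag{5}$$

*Step 2: the upper bound.* Let $R=2(1+z)\Psi_n/\sqrt n$ and $\Theta_R=\{\theta\in\Theta:\rho(\theta)\le R\}$. For $\theta\notin\Theta_R$, write $\rho=\rho(\theta)$. The definition of $\Psi_n$ and (5) give

$$L_1(\theta)-L_1(\theta_0)\ge\frac{\rho^2}{\Psi_n}-\frac{(1+z)\rho}{\sqrt n}\ge\frac{\rho^2}{2\Psi_n}.$$

Thus $\hat\theta\in\Theta_R$. For such $\theta$ we also have $\|e_\theta-e_{\hat\theta}\|_P\le2\rho$, so they contribute at most $8\Psi_n$ to $Q_P$.

The set $\Theta_R$ is compact and deterministic. Apply Theorem 1 to it with the loss $\tilde\ell_\theta$, which leaves minimizers and differences of explanations unchanged. Here $V\le CR$ by Lemma 3, and $w\le CR$ by Lemmas 2 and 3. So, outside a further event of probability $\alpha/2$, the set $\Theta_R$ contributes at most $C(1+\sqrt n\,R)/\alpha$ to $Q_P$. Altogether, $Q_P\le C\alpha^{-2}(1+\Psi_n)$.

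*Step 3: the lower bound.* Choose $\theta$ with $\rho=\rho(\theta)>0$ and $\rho^2\ge\Psi_nb/2$, where $b=L_P(\theta)-L_P(\theta_0)+\rho/\sqrt n$. In particular, $\sqrt n\,\rho\ge\Psi_n/2$. Put $\hat\rho=\rho(\hat\theta)$. Since $L_P(\hat\theta)\ge L_P(\theta_0)$, inequality (5) gives

$$L_1(\theta_0)-L_1(\hat\theta)\le\frac{z\hat\rho}{\sqrt n},\qquad L_1(\theta)-L_1(\hat\theta)\le L_P(\theta)-L_P(\theta_0)+\frac{z(\rho+\hat\rho)}{\sqrt n}.$$

If $\hat\rho\ge\rho/2$, the first inequality yields $Q_P\ge\sqrt n\,\hat\rho/z\ge\Psi_n/(4z)$. Otherwise, $\|e_\theta-e_{\hat\theta}\|_P\ge\rho/2$ and the second gap is at most $2zb$. In that case $Q_P\ge\Psi_n/(16z)$.

*Step 4: the consequences.* We always have $\Psi_n\le\sqrt n\,\sup\rho$. A population minimizer $\theta$ with $\rho(\theta)>0$ gives $\Psi_n\ge\sqrt n\,\rho(\theta)$.

If there is no such minimizer, then for each $\eta>0$, compactness bounds $L_P-L_P(\theta_0)$ away from zero on $\{\rho\ge\eta\}$. Hence $\limsup\Psi_n/\sqrt n\le\eta$ for every $\eta>0$.

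Finally, $\Psi_n$ increases to $\sup\rho^2/(L_P-L_P(\theta_0))$, which proves the second consequence. ∎

### A.5 The worst case

**Proof of Theorem 4.** (a) Let $L_\lambda$ be the population objective under $P_\lambda$. Convexity gives $\ell_\theta\ge\log2-yf_\theta/2$. Since $f_\theta$ is $|\theta|^k$-Lipschitz, we have $\mathbb E[yf_\theta]\le\lambda|\theta|^k$. Therefore

$$L_\lambda(\theta)-\log2\ \ge\ \gamma|\theta|^2-\tfrac12\mathbb E[yf_\theta]\ \ge\ \gamma|\theta|^2-\tfrac12\lambda|\theta|^k.\tag{6}$$

As $\Theta$ is bounded, $\min L_\lambda=\log2$ for small $\lambda$.

For large $\lambda$, use one unit in each layer, with first row $au$ and all later weights equal to $a\in(0,1)$. Set all other parameters to zero. Since $0\le\sigma(v)-v_+\le(\log2)/\beta$, this network computes $a^k(u\cdot x)_++O(a)$.

Fix a small $\epsilon>0$, put $a^k\lambda=\epsilon$, and let $\lambda\to\infty$. The objective tends to

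$$\mathbb E\log\big(1+e^{-\epsilon y(y+u\cdot\xi)_+}\big).$$

This is less than $\log2$, because $\mathbb E[y(y+u\cdot\xi)_+]=1/2$.

Hence $\lambda_*=\inf\{\lambda:\min L_\lambda<\log2\}$ is positive and finite. By continuity, $\min L_{\lambda_*}=\log2$.

By (6), every nonzero $\theta$ with $L_\lambda(\theta)\le\log2$ satisfies $|\theta|^{k-2}\ge2\gamma/\lambda$. Take a limit point of minimizers along values $\lambda\to\lambda_*$ with $\min L_\lambda<\log2$. It is a nonzero minimizer of $L_{\lambda_*}$. So the minimizers of $L_{\lambda_*}$ form a set $\{0\}\cup\Theta_+$, with $\Theta_+$ nonempty, compact and not containing $0$.

On $\Theta_+$, (6) forces $\mathbb E[yf_\theta]>0$, so $f_\theta$ is non-constant. Theorem 3 now gives (a).

(b) On $\Theta_+$, the first weight matrix $W$ is nonzero. By analyticity, $G(\theta)=\max_{|x|\le1}|\nabla f_\theta(x)|$ is positive there as well. Choose $c>0$ and closed neighborhoods $\mathcal N_+$ of $\Theta_+$ and $\mathcal N_0$ of $0$, inside $2\Theta$, such that:

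- $\|W\|_F^2\ge c$ and $G\ge3c$ on $\mathcal N_+$;
- $\|W\|_F^2\le c/2$ and $G\le c$ on $\mathcal N_0$.

Draw $\mathcal D$ from $P_{\lambda_*}$, and let $L$ be its objective. By Lemma 2 and Markov's inequality, there is a constant $Z$ such that, with probability at least $1/2$,

$$\sup_{2\Theta}|L-L_{\lambda_*}|\le Z/\sqrt n\qquad\text{and}\qquad\frac1n\sum_i|x_i|^2\le Z^2.$$

We work on this event.

Multiplying the inputs by $1+\eta$ gives a sample $\mathcal D^\eta$ from $P_{(1+\eta)\lambda_*}$. Absorb this factor into $W$. In the new coordinates, the objective of $\mathcal D^\eta$ is

$$L(\theta)-\gamma\chi(\eta)\|W\|_F^2,\qquad\chi(\eta)=1-(1+\eta)^{-2}.$$

Fix $A>4Z/(\gamma c)$, and take $n$ large. For $|\eta|\le A/\sqrt n$, this objective is within $O(n^{-1/2})$ of $L_{\lambda_*}$ on $2\Theta$. So all its minimizers lie in $\mathcal N_0\cup\mathcal N_+$. We examine the two endpoints.

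- At $\eta=-A/\sqrt n$, we have $\chi\le-A/\sqrt n$. On $\mathcal N_+$ the objective is at least $\log2+(\gamma cA-Z)/\sqrt n$, which exceeds its value at $0$. All minimizers lie in $\mathcal N_0$.
- At $\eta=A/\sqrt n$, we have $\chi\ge A/\sqrt n$. On $\Theta_+$ the objective is at most $\log2+Z/\sqrt n-\gamma\chi c$. On $\mathcal N_0$ it is at least $\log2-Z/\sqrt n-\gamma\chi c/2$, which is larger. All minimizers lie in $\mathcal N_+$.

Divide the interval into $J$ equal parts, with endpoints $\eta_0<\dots<\eta_J$. For some $j$, there is a minimizer in $\mathcal N_0$ at $\eta_j$ and a minimizer in $\mathcal N_+$ at $\eta_{j+1}$. By the pigeonhole principle, one fixed $j$ has this property, together with the event above, with probability at least $1/(2J)$.

Take $\lambda=(1+\eta_j)\lambda_*$, $\mathcal D_1=\mathcal D^{\eta_j}$ and $\mathcal D_2=\mathcal D^{\eta_{j+1}}$. The distance between these datasets is at most $2AZ/(J\sqrt n)$. The values of $G$ at the two minimizers differ by at least $2c$. Undoing the change of coordinates alters each value by $O(n^{-1/2})$, so they still differ by at least $c$ for large $n$. ∎
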